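\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,dsfont}
\newcommand{\w}{\omega}
\newcommand{\1}{\mathds 1}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\OO}{\mathcal O}
\newtheorem{mythm}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{myrem}{Remark}
\newtheorem{myass}{Assumption}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Almost global convergence to the optimal dispatch in networks of sixth-order synchronous machines with light power transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies networks of sixth-order synchronous machines under distributed averaging integral control, for which convergence to the optimal dispatch is known locally. For every connected graph, almost all electrical parameters and all controller gains, it is shown that almost every trajectory converges exponentially to an optimal steady state, provided that the power transfers and the conductances lie below a threshold depending on the network and the gains. The same holds for \emph{every} trajectory of all such networks on a given graph if and only if removing any $s$ buses leaves at most $s+1$ islands. In addition, a quantitative sufficient condition for global convergence is derived which is not limited to small transfers or losses. This condition, and all results with losses, require an inequality between the machine time constants. With losses, optimality refers to the allocation of the total generation.
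\end{abstract}

\section{INTRODUCTION}

A frequency controller has to restore the nominal frequency of the grid and, preferably, to divide the generation at minimal cost. A severe fault can leave the rotor angles and the internal voltages far from any operating point. It is therefore important to know what the controller does from arbitrary initial conditions, and to know this for a machine model that includes the field and damper windings.

Stegink, De Persis and van der Schaft \cite{source} wrote a network of sixth-order machines in port-Hamiltonian form, see also \cite{energy}, and closed the loop with the distributed controller of \cite{trip}. Their main theorem states that trajectories starting sufficiently close to a steady state converge to the set of optimal points. It assumes lossless lines, a positive definite Hessian at that steady state, and an inequality between the machine time constants. Line resistances are left as an open problem.

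Later work has refined this picture near an operating point. Exponential convergence is established for the swing equations in \cite{weitenberg}. General models and convex costs are treated in \cite{simpson}, for slow integral action and on a domain where the plant is assumed to be exponentially stable. For two-axis machines, exact conditions for passivity and small-signal stability are found in \cite{ishizaki,nishino}, and \cite{ishizaki} shows that losses destroy equilibrium-independent passivity.

Global results, on the other hand, concern a single generator \cite{barabanov} or networks without flux dynamics, such as the swing equations \cite{asv}, radial droop-controlled microgrids \cite{schiffer} and the all-to-all Kuramoto model \cite{haryoo}. We are not aware of a global result for the closed loop of \cite{source}. There are two obstacles. The shifted energy is unbounded below when machines slip poles. Moreover, internal voltages can vanish, and we will see that this creates continua of steady states which no small change of the electrical parameters removes.

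The main contribution of this paper is a global analysis of this closed loop, with the model and the controller unchanged.
\begin{itemize}
\item For any connected graph, almost all electrical parameters and any gains, almost every trajectory converges exponentially to an optimal point if the transfers and conductances are small enough (Theorem~\ref{thm:main}). No Hessian condition is assumed. We determine exactly the graphs on which ``almost every'' can be replaced by ``every'', and give an explicit condition for the stable limit to be unique.
\item For transfers and losses of any size, an inequality between a static network quantity and a gain of the closed loop guarantees that all trajectories converge to the optimal set (Theorem~\ref{thm:crit}).
\item For lossless networks, the local theorem of \cite{source} holds without its inequality on the time constants, and with a necessary and sufficient condition in place of the Hessian assumption (Theorem~\ref{thm:local}).
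\end{itemize}
Theorem~\ref{thm:crit} and the lossy case of Theorem~\ref{thm:main} need the machine inequality \eqref{eq:D}.

Several ideas are borrowed. Perturbation from zero injections and from zero losses appears for the swing equations in \cite{asv} and \cite{chiang}. Cross terms that make the energy strictly decreasing are used in \cite{haraux,weitenberg}, and our use of the {\L}ojasiewicz inequality follows \cite{haraux,absil}. Theorem~\ref{thm:crit} extends the Bakaev--Guzh technique for scalar periodic nonlinearities \cite{leonov,smirnova} to a force field on a torus. Generic finiteness of equilibria is known for the Kuramoto model with generic injections \cite{chen}, and continua for special weights are studied in \cite{sclosa}. Here we need the structure at zero injection with variable voltages, which is different.

The paper proceeds as follows. Sections~\ref{sec:pre} and~\ref{sec:model} describe the machines, the network and the controller. The critical points of the energy are classified in Section~\ref{sec:energy}. Section~\ref{sec:ph} gives a port-Hamiltonian form that is valid for all time constants. The convergence theorems are proven in Section~\ref{sec:min}, and Section~\ref{sec:con} lists open questions.

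\section{PRELIMINARIES}\label{sec:pre}

The grid is a connected undirected graph $\G$ with buses $\V=\{1,\dots,n\}$, $n\ge2$. For $S\subset\V$, the number of connected components of $\G-S$ is denoted by $n_c(S)$. We write $\Pi$ for the orthogonal projection onto $\1^\perp$. The letters $c,C$ denote positive constants that may change from line to line.

Each bus has a constant unknown demand $P_{di}$ and a machine described, as in \cite{source}, by
\begin{equation}\label{eq:SG}
\begin{aligned}
\dot\delta_i&=\w_i,\qquad M_i\dot\w_i=P_{mi}-P_{di}-P_{ei},\\
T_{di}'\dot E_{qi}'&=E_{fi}-E_{qi}'+\hat X_{di}I_{di},\\
T_{qi}'\dot E_{di}'&=-E_{di}'-\hat X_{qi}I_{qi},\\
T_{di}''\dot E_{qi}''&=E_{qi}'-E_{qi}''+\hat X_{di}'I_{di},\\
T_{qi}''\dot E_{di}''&=E_{di}'-E_{di}''-\hat X_{qi}'I_{qi}.
\end{aligned}
\end{equation}
Here $\delta_i$ is the rotor angle, $\w_i$ the frequency deviation, $P_{mi}$ the mechanical power and $P_{ei}=E_{di}''I_{di}+E_{qi}''I_{qi}$ the electrical power. On each axis $\hat X=X-X'$ and $\hat X'=X'-X''$, where $X,X',X''$ are the synchronous, transient and subtransient reactances. The transient and subtransient emfs are collected in $E\in\R^{4n}$.

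\begin{myass}
Throughout, the inertias, the time constants, all $\hat X,\hat X'$ and the excitation voltages $E_{fi}$ are positive constants. As in \cite{source}, stator resistances are neglected and $X_{di}''=X_{qi}''$.
\end{myass}

Where explicitly stated, we also require that
\begin{equation}\label{eq:D}
\hat XT''<\hat X'T'\quad\text{on both axes of each machine.}
\end{equation}
This is stronger than the inequality $\hat XT''<4\hat X'T'$ used in \cite{source}, but it is met by usual data. For the machines of the two-area system in \cite{kundur}, the ratio of the two sides of \eqref{eq:D} is $0.11$ on the $d$-axis and $0.48$ on the $q$-axis.

Both axes have the form
\begin{equation}\label{eq:axis}
T'\dot a=-a+\hat Xu,\qquad T''\dot y=a-y+\hat X'u,
\end{equation}
where $(a,y,u)$ is $(E_q'-E_f,E_q''-E_f,I_d)$ or $(E_d',E_d'',-I_q)$. We will apply the following standard fact to them. If $A\in\R^{2\times2}$ has positive diagonal entries and $\det A>0$, then
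\begin{equation}\label{eq:diag}
PA+A^TP>0\quad\text{for some }P=\diag(1,\ell)>0.
\end{equation}
Indeed, one needs $(A_{12}+\ell A_{21})^2<4\ell A_{11}A_{22}$. Take $\ell=|A_{12}/A_{21}|$ if $A_{12}A_{21}\ne0$, take $\ell$ large if $A_{21}=0$, and take $\ell$ small if $A_{12}=0$.

\section{MULTI-MACHINE MODEL}\label{sec:model}

Put $v_i=v_{qi}+jv_{di}:=E_{qi}''+jE_{di}''$, and let $V_i=e^{j\delta_i}v_i$ be this emf in the common reference frame. With the subtransient reactances absorbed in the network, the currents are
\begin{equation}\label{eq:net}
I_{qi}+jI_{di}=e^{-j\delta_i}\big((G-j\B)V\big)_i .
\end{equation}
Here $\B$ is the Laplacian of $\G$ with weights $b_{ik}>0$, the negatives of the line susceptances. The conductance matrix $G$ is real and symmetric. The model of \cite{source} is the case $G=0$.

The generation cost is $\frac12P_m^TQP_m$ with $Q=Q^T>0$, and the controller of \cite{source,trip} is
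\begin{equation}\label{eq:ctrl}
T\dot\theta=-L_c\theta-Q^{-1}\w,\qquad P_m=Q^{-1}\theta-K\w .
\end{equation}
The \emph{gains} are the diagonal matrices $T,K>0$ and the Laplacian $L_c$ of a connected undirected weighted graph. Define
\[
q=Q^{-1}\1,\qquad \lambda^*=\frac{\1^TP_d}{\1^Tq},\qquad p=q\lambda^*-P_d .
\]
The cheapest dispatch with $\1^TP_m=\1^TP_d$ is $q\lambda^*$. Hence $p\in\1^\perp$ lists the powers that the buses export at the optimum, and we call it the \emph{transfer}. A small transfer does not require a small demand.

Only angle differences modulo $2\pi$ matter. The closed loop \eqref{eq:SG}, \eqref{eq:net}, \eqref{eq:ctrl} therefore evolves on $\TT\times\R^{6n}$, where $\TT=\R^n/(2\pi\mathbb Z^n+\R\1)$ is a torus with tangent space $\1^\perp$. In the variable $\vartheta=\theta-\lambda^*\1$ it depends on $P_d$ only through $p$.

Let $\Omega$ be the set of its steady states. At such a state $\w\in\R\1$, and summing the first equation of \eqref{eq:ctrl} gives $q^T\w=0$. Thus $\w=0$, $\theta\in\R\1$ and $P_m\in\R q$. Every point of $\Omega$ is therefore \emph{optimal}: the frequency is nominal, and $P_m$ is the cheapest dispatch with total $\1^T(P_d+P_e)$. For $G=0$ this means $P_m=q\lambda^*$. For $G\ne0$ the total includes the losses at that state, which are not themselves minimized.

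\section{ENERGY FUNCTIONS}\label{sec:energy}

Let $\alpha_i=1/(X_{di}-X_{di}'')$, $\beta_i=1/(X_{qi}-X_{qi}'')$, $e_i=\alpha_iE_{fi}$, and call $\sigma_i=\alpha_i-\beta_i$ the saliency. The magnetic energy
\[
\tfrac12\sum_i\big(\alpha_i(v_{qi}-E_{fi})^2+\beta_iv_{di}^2\big)+\tfrac12V^*\B V
\]
equals, up to a constant,
\begin{equation}\label{eq:U}
U=\sum_i\Big(\frac{\alpha_i}2|V_i|^2-\frac{\sigma_i}2v_{di}^2-e_iv_{qi}\Big)+\frac12V^*\B V .
\end{equation}
It is a function of $(\delta,v)\in\TT\times\mathbb C^n$ and it attains its minimum. In the proofs of this section we use the coordinates $(\delta,V)$, in which
\begin{equation}\label{eq:torque}
\partial U/\partial\delta_i=v_{di}(\sigma_iv_{qi}-e_i).
\end{equation}

\subsection{Critical Points}

Fix the saliencies at arbitrary values. The electrical parameters $\mu=(\alpha,e,b)$ then range over the open set given by $\alpha_i>\max(0,\sigma_i)$, $e_i>0$, $b_{ik}>0$.

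\begin{myprop}\label{prop:generic}
For all $\mu$ outside a closed set of measure zero, the critical set of $U$ in $\TT\times\mathbb C^n$ is a finite disjoint union of compact connected manifolds $\Sigma$ with the following properties.
\begin{enumerate}
\item At each point of $\Sigma$, $\ker\nabla^2U$ is the tangent space of $\Sigma$.
\item The set $S=\{i:V_i=0\}$ is constant on $\Sigma$, and $\dim\Sigma=n_c(S)-|S|-1$.
\item If $S\neq\emptyset$, in particular if $\dim\Sigma>0$, then $\nabla^2U$ has a negative eigenvalue on $\Sigma$.
\end{enumerate}
\end{myprop}
Parameters outside this exceptional set are called \emph{regular}.

\begin{proof}
We divide out the common rotation only at the end. For a connected set of buses $\CC$, let $U_\CC$ be $U$ with $V_k=0$ for all $k\notin\CC$. It is a function of $x=(\delta_i,V_i)_{i\in\CC}$.

\emph{Step 1: differentiation in the parameters.} When angles are represented by points of the unit circle, all sets below are semialgebraic. A semialgebraic set $\mathcal Z$ of pairs $(x,\mu)$ is a finite union of smooth manifolds \cite{bcr}. Apply Sard's theorem to their projections on $\mu$. It follows that, for $\mu$ outside a closed null set, every $(x,\mu)\in\mathcal Z$ lies on a \emph{branch}, that is, on the graph in $\mathcal Z$ of a smooth map defined on a neighborhood of $\mu$. We use this for finitely many sets $\mathcal Z$ and discard the corresponding null sets.

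The function $U_\CC$ is affine in $\mu$, with coefficients $U_\iota$ equal to $\frac12|V_i|^2$, $-v_{qi}$ and $\frac12|V_i-V_k|^2$. Differentiating $\nabla U_\CC=0$ along a branch of critical points, in a direction $m$ of the parameter space, gives
\[
\nabla^2U_\CC\,\partial_mx+\textstyle\sum_\iota m_\iota\nabla U_\iota=0 .
\]
Multiply this by $\zeta\in\ker\nabla^2U_\CC$. As $m$ is arbitrary,
\begin{equation}\label{eq:ann}
d|V_i|^2[\zeta]=dv_{qi}[\zeta]=d\re(V_i\bar V_k)[\zeta]=0
\end{equation}
for all buses $i$ and lines $\{i,k\}$ in $\CC$. Call $m$ \emph{neutral} at $x$ if $\sum m_\iota\nabla U_\iota(x)=0$. For neutral $m$, the vector $\partial_mx$ lies in the kernel, so it satisfies \eqref{eq:ann} as well.

\emph{Step 2: nonzero voltages.} Let $x$ be a critical point of $U_\CC$ with $V_i\ne0$ for all $i\in\CC$. We show that any kernel vector $\zeta$ is a common rotation. By \eqref{eq:ann}, $dV_i[\zeta]=jt_iV_i$ with $t_i\in\R$, and
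\[
(t_i-t_k)\im(V_i\bar V_k)=0\quad\text{on each line in }\CC .
\]

Suppose that $\im(V_i\bar V_k)=0$ on some line, so that $V_k=rV_i$ with real $r\ne0$. Let $m$ have the components $1$, $r-1$, $r^{-1}-1$ along $b_{ik},\alpha_i,\alpha_k$, and no others. This direction is neutral. Extend $(x,\zeta)$ to a branch of critical points with kernel vectors. The derivative of $U_\CC$ under a joint rotation of $(\delta_l,V_l)$ is $\sum_{h\in\CC}b_{lh}\im(V_l\bar V_h)$. Its differential vanishes on $\zeta$, which says that $\mathcal Lt=0$, where $\mathcal L$ is the Laplacian on $\CC$ with weights $b_{lh}\re(V_l\bar V_h)$. This holds along the whole branch, so $t^T(\partial_m\mathcal L)t=0$. By neutrality, only the weight of $\{i,k\}$ has a nonzero derivative, namely $r|V_i|^2$. Hence $t_i=t_k$ on this line too, and $t$ is constant on $\CC$.

Next put $s_i=d\delta_i[\zeta]-t_i$, so that $dv_{qi}[\zeta]=s_iv_{di}$ and $dv_{di}[\zeta]=-s_iv_{qi}$. If $v_{di}\ne0$, then $s_i=0$ by \eqref{eq:ann}. If $v_{di}=0$, then $v_{qi}\ne0$, and the differential of \eqref{eq:torque} gives $s_i(\sigma_iv_{qi}-e_i)=0$. It remains to exclude that $v_{di}=0$ and $\sigma_iv_{qi}=e_i$. In that case take a branch of critical points on which both equalities hold. The direction $m$ with components $1$ and $v_{qi}$ along $\alpha_i$ and $e_i$ is neutral. Thus $v_{qi}=\partial_me_i=\sigma_i\partial_mv_{qi}=0$, a contradiction.

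The rotation orbits of such critical points are therefore isolated. Being the components of a semialgebraic set, they are finite in number.

\emph{Step 3: zero voltages.} A point with zero set $S$ is critical for $U$ if and only if it is critical for $U_\CC$ on each component $\CC$ of $\G-S$ and
\begin{equation}\label{eq:closure}
\Psi_i:=e_ie^{j\delta_i}+\textstyle\sum_kb_{ik}V_k=0,\qquad i\in S .
\end{equation}
In particular $S\ne\V$. Choose one of the orbits of Step 2 on each component. Rotating the components independently, and letting $\delta_i$, $i\in S$, be free, we obtain a torus $\mathcal N$ of dimension $n_c(S)+|S|$.

The orbits do not depend on $(e_i)_{i\in S}$. By the theorems of Sard and Fubini, for almost all $\mu$ the vector $(e_i^2)_{i\in S}$ is a regular value of the map that sends the rotation angles to $(|\sum_kb_{ik}V_k|^2)_{i\in S}$. The exceptional set is semialgebraic, so its closure is null too. At a zero of $\Psi$, the rotations then move the $\Psi_i$ independently in the directions $e^{j\delta_i}$, while $\delta_i$ moves $\Psi_i$ in the direction $je^{j\delta_i}$. Hence $\Psi:\mathcal N\to\mathbb C^{S}$ is a submersion at its zeros. Its zero set is empty or a compact manifold of dimension $n_c(S)-|S|$. There are finitely many such manifolds, they are disjoint, and dividing out the common rotation gives 2).

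Let $\zeta\in\ker\nabla^2U$ and $i\in S$. By \eqref{eq:ann} with $\CC=\V$ we have $dv_{qi}[\zeta]=0$, and by \eqref{eq:torque} we have $dv_{di}[\zeta]=0$. As $V_i=0$, this means $dV_i[\zeta]=0$. The restriction of $\zeta$ to each component $\CC$ then lies in $\ker\nabla^2U_\CC$, so it is a rotation. Thus $\zeta$ is tangent to $\mathcal N$ and $d\Psi[\zeta]=0$. Conversely, vectors tangent to a manifold of critical points lie in the kernel. This proves 1).

Finally, for $i\in S$, the Hessian has a zero diagonal entry for $\delta_i$, and the mixed entry $-e_i\ne0$ between $\delta_i$ and the direction $je^{j\delta_i}$ of $V_i$. It is therefore indefinite, which proves 3).
\end{proof}

\subsection{Minima}

Let $E_+$ and $E_-$ be the largest and smallest $E_{fi}$. Write $\alpha=\diag(\alpha_i)$, and let $\lambda_2$ be the smallest nonzero eigenvalue of $\alpha^{-1}\B$.

\begin{myprop}\label{prop:unique}
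Let $\mu$ be regular and suppose that
\begin{equation}\label{eq:stiff}
1+\lambda_2>2E_+/E_-,\qquad |\sigma_i|E_+<e_i\quad\forall i\in\V .
\end{equation}
Then $U$ has exactly one critical point with $\nabla^2U\ge0$, and all rotor angles are equal there.
\end{myprop}
\begin{proof}
At such a point no $V_i$ vanishes. At a bus where $|V_i|$ is maximal, stationarity in $V_i$ gives
\[
\alpha_iv_{qi}^2+\beta_iv_{di}^2-e_iv_{qi}=-\re\big(\bar V_i(\B V)_i\big)\le0 .
\]
If $\sigma_iv_{qi}=e_i$, the left side would be $\beta_i|v_i|^2>0$. So $v_{di}=0$ by \eqref{eq:torque}, and $|V_i|\le E_+$. At every bus we then have $\sigma_kv_{qk}<e_k$ and hence $v_{dk}=0$. Also $v_{qk}>0$, because $\partial^2U/\partial\delta_k^2=v_{qk}(e_k-\sigma_kv_{qk})\ge0$.

Use the coordinates $V_k$ and $\varphi_k=\delta_k-\arg V_k$. The function $U$ is even in each $\varphi_k$. At $\varphi=0$ the saliencies affect the Hessian only through the decoupled entries $\partial^2U/\partial\varphi_k^2$, and these are positive for $\sigma=0$. So the point is also critical, with a positive semidefinite Hessian, for $\sigma=0$. Minimizing over $V$, the same is true of $\delta$ for the function $-\sum_{i,k}N_{ik}\cos(\delta_i-\delta_k)$, where
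\[
N=\diag(e)(\alpha+\B)^{-1}\diag(e).
\]
Let $D=\diag(N\1)$. By \cite[Thm.~2.1]{mcrae}, all $\delta_i$ are equal at such a point if $I-D^{-1/2}ND^{-1/2}$ has $n-1$ positive eigenvalues, of which the largest is less than twice the smallest.

The matrix $(\alpha+\B)^{-1}\alpha$ is row stochastic, so $D_{ii}\ge e_iE_-$. Therefore
\[
D^{-1/2}ND^{-1/2}=\Theta(I+\alpha^{-1/2}\B\alpha^{-1/2})^{-1}\Theta
\]
with a diagonal $\Theta$ satisfying $0<\Theta^2\le(E_+/E_-)I$. This matrix is positive definite and has the eigenvalue $1$. Its second largest eigenvalue is at most $E_+/(E_-(1+\lambda_2))<\frac12$. The cited result applies, and $\delta$ determines $V$.
\end{proof}

\section{PORT-HAMILTONIAN REPRESENTATION}\label{sec:ph}

On each axis \eqref{eq:axis} put $r=\hat X/(\hat X+\hat X')$ and $z=a-ry$. Then $\xi=(v,z)\in\R^{4n}$ are affine coordinates for $E$. For a diagonal $\Lambda>0$ define
\[
H_0=\tfrac12\w^TM\w+\tfrac12\vartheta^TT\vartheta+U(\delta,v)+\tfrac12z^T\Lambda z
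\]
and $H=H_0-p^T\delta$. The function $H$ is multivalued on $\TT$, but its gradient is not. Along a trajectory we use a continuous lift of $\delta$. Up to affine terms, the Hamiltonian of \cite{source} is $H_0$ with the weights $1/\hat X+1/\hat X'$ in $\Lambda$. Leaving these weights free removes the restriction on the time constants.

\begin{myprop}\label{prop:ph}
Let $G=0$. For a suitable $\Lambda$ there is a constant matrix $R_E$ with $R_E+R_E^T>0$ such that the closed loop is
\begin{equation}\label{eq:cl}
\begin{aligned}
\dot\delta&=\Pi\w,& M\dot\w&=-K\w+Q^{-1}\vartheta-\nabla_\delta H,\\
\dot\xi&=-R_E\nabla_\xi H,& T\dot\vartheta&=-L_c\vartheta-Q^{-1}\w .
\end{aligned}
\end{equation}
For $x=(\delta,M\w,T\vartheta,\xi)$ this reads $\dot x=(J-R)\nabla H$, where $J-R$ is constant and invertible on $\1^\perp\times\R^{6n}$, and
\[
-\dot H=\D:=\w^TK\w+\vartheta^TL_c\vartheta+\nabla_\xi H^TR_E\nabla_\xi H .
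\]
\end{myprop}
\begin{proof}
By \eqref{eq:net} we have $\nabla_\delta U=P_e$ at fixed $v$, and on each axis $g:=\partial U/\partial y=y/(\hat X+\hat X')-u$. Substitution in \eqref{eq:axis} gives
\[
\begin{bmatrix}\dot y\\ \dot z\end{bmatrix}=-A\begin{bmatrix}g\\ z\end{bmatrix},\qquad
A=\begin{bmatrix}\frac{\hat X'}{T''}&-\frac1{T''}\\[2pt] \frac{\hat X}{T'}-\frac{r\hat X'}{T''}&\frac1{T'}+\frac r{T''}\end{bmatrix},
\]
and $\det A=(\hat X+\hat X')/(T'T'')>0$. Take $P$ from \eqref{eq:diag} and let $\ell$ be the weight of $z$. The corresponding block of $R_E$ is $AP^{-1}$, whose symmetric part is positive definite.

For invertibility, set the right-hand sides of \eqref{eq:cl} to zero. Then $\nabla_\xi H=0$ and, as in Section~\ref{sec:model}, $\w=0$ and $\vartheta\in\R\1$. Since $Q^{-1}\vartheta=\nabla_\delta H\in\1^\perp$, both vanish.
\end{proof}

\begin{myprop}\label{prop:strict}
Let $G=0$.
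\begin{enumerate}
\item Put $\chi=Q^{-1}\vartheta-\nabla_\delta H$ and $W=H-\tau\w^TM\chi$. On any compact set, $\dot W\le-c|\dot x|^2$ and $|\nabla W|\le C|\dot x|$ if $\tau>0$ is small enough.
\item At a steady state, the linearization $A$ of \eqref{eq:cl} has the same kernel as $P=\nabla^2H$. Its only possible eigenvalue on the imaginary axis is a semisimple zero. It has an eigenvalue with positive real part if and only if $P\not\ge0$.
\end{enumerate}
\end{myprop}
\begin{proof}
1) On a compact set $|\dot\chi|^2\le C\D$, so for small $\tau$
\begin{align*}
\dot W&=-\D-\tau|\chi|^2+\tau\w^TK\chi-\tau\w^TM\dot\chi\\
&\le-c(\D+|\chi|^2)\le-c|\dot x|^2 .
\end{align*}
Moreover $|\nabla W|\le C|\nabla H|\le C|\dot x|$, as $J-R$ is invertible.

2) The kernels agree because $A=(J-R)P$. The expression for $\D$ shows that $\re\zeta^*PA\zeta\le0$. In case of equality, the $\w$-component of $\zeta$ and all other components of $A\zeta$ vanish. Equality holds if $A\zeta=js\zeta$ with $s\in\R$, and also if $A\zeta\in\ker P$. In both cases the $\w$-component of $A\zeta$ vanishes too, so $A\zeta=0$. This proves the second claim.

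If $P\ge0$ and $A\zeta=s\zeta$ with $\re s>0$, then $\zeta^*P\zeta\le0$. Hence $P\zeta=0$ and $\zeta=0$. Conversely, if there is no such eigenvalue, every solution of $\dot\zeta=A\zeta$ converges to a point of $\ker P$. As $\zeta^TP\zeta$ is nonincreasing, $P\ge0$.
\end{proof}

Losses are allowed in the next result. By \eqref{eq:SG} and \eqref{eq:net}, the emfs obey $\dot E=A_E(\delta)E+e_0$ with a constant vector $e_0$.

\begin{myprop}\label{prop:bound}
Under \eqref{eq:D} there are an inner product and $\rho>0$, both independent of $G$, such that
\begin{equation}\label{eq:contr}
\langle E,A_E(\delta)E\rangle_*\le-\rho|E|_*^2\qquad\forall\,\delta,E .
\end{equation}
If $G=0$ or \eqref{eq:D} holds, all trajectories exist for $t\ge0$ and eventually stay in one compact set. This set can be chosen uniformly for bounded $(p,G)$.
\end{myprop}
\begin{proof}
For \eqref{eq:contr} we may put $E_f=0$. On each axis let $k=\hat XT''/(\hat X'T')<1$ and $w=a-ky$. Then
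\[
\begin{bmatrix}\dot y\\ \dot w\end{bmatrix}=-\begin{bmatrix}\frac{1-k}{T''}&-\frac1{T''}\\[2pt] \frac k{T'}-\frac{k(1-k)}{T''}&\frac1{T'}+\frac k{T''}\end{bmatrix}\begin{bmatrix}y\\ w\end{bmatrix}+\begin{bmatrix}\frac{\hat X'u}{T''}\\0\end{bmatrix},
\]
and the determinant is $1/(T'T'')$. By \eqref{eq:diag}, the function $\mathcal S=T''(y^2+\ell w^2)/(2\hat X')$ satisfies $\dot{\mathcal S}\le-2\rho\mathcal S+yu$ for some $\rho>0$. By \eqref{eq:net}, the sum of $yu$ over all axes is $-\re V^*(\B+jG)V=-V^*\B V\le0$. This gives \eqref{eq:contr} with $|E|_*^2=2\sum\mathcal S$.

Consequently $E$ eventually stays in the ball $|E|_*\le2|e_0|_*/\rho$. The pair $(\w,\vartheta)$ obeys a linear system with the bounded input $p-P_e$. That system is Hurwitz, by LaSalle's principle applied to $\w^TM\w+\vartheta^TT\vartheta$.

Now let $G=0$, without \eqref{eq:D}. The function $W_1=H_0-\tau(\1^TM\w)(\1^TT\vartheta)$ satisfies $\dot W_1=-\D-\tau\mathcal Q+p^T\w$, where
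\[
\mathcal Q=(q^T\vartheta-\1^TK\w)\1^TT\vartheta-(\1^TM\w)q^T\w .
\]
This form is positive definite on $\{\w=0,\ \vartheta\in\R\1\}$, the null space of $\w^TK\w+\vartheta^TL_c\vartheta$. Also, $H_0$ is quadratic and uniformly strongly convex in $\xi$. For small $\tau$, therefore, $W_1$ is proper and bounded below, and $\dot W_1\le-cW_1+C(1+|p|^2)$.
\end{proof}

\section{MINIMIZING GENERATION COSTS}\label{sec:min}

\subsection{Lossless Networks}

\begin{mythm}\label{thm:local}
Let $G=0$, with arbitrary machine parameters, demand and gains.
\begin{enumerate}
\item A trajectory converges to a single point of $\Omega$ if and only if $p^T\delta(t)$ is bounded above.
\item A point of $\Omega$ is asymptotically stable if and only if $U-p^T\delta$ has a strict local minimum there. It is exponentially stable if and only if $\nabla^2U>0$ there.
\end{enumerate}
\end{mythm}
\begin{proof}
1) Necessity is clear. Take a nonconstant trajectory with $p^T\delta$ bounded above. It lies in a compact set, and $W$ decreases strictly along it to a finite limit. Thus $\dot x\in L^2$, so $\dot x\to0$ and there is a limit point $\bar x\in\Omega$.

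On a small ball around $\bar x$, normalize a branch of the analytic function $W$ by $W(\bar x)=0$. The {\L}ojasiewicz inequality gives $|W|^{1-a}\le C|\nabla W|$ on the ball, for some $a\in(0,\frac12]$. By Proposition~\ref{prop:strict},
\[
-\tfrac d{dt}\big(\operatorname{sign}(W)|W|^a\big)\ge c|\dot x|\qquad\text{where }W\ne0 .
\]
An arc in the ball along which $W$ drops by $\Delta$ thus has length at most $C\Delta^a$. The total drop after time $t$ tends to zero as $t\to\infty$. Hence, after a late passage near $\bar x$, the trajectory stays in the ball and has finite length.

2) The stated condition says that $H$ has a strict local minimum at the point $\bar x$. In that case $\bar x$ is stable, and by 1) nearby trajectories converge to nearby critical points of $H$. By the {\L}ojasiewicz inequality these have the value $H(\bar x)$, so they equal $\bar x$.

Conversely, let $\bar x$ be asymptotically stable. Then $H(x)\ge H(\bar x)$ for nearby $x$. Equality forces $\D\equiv0$ along the trajectory from $x$, which is then constant, so $x=\bar x$. The last claim follows from Proposition~\ref{prop:strict}.
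\end{proof}

\begin{myrem}
The Hessian assumption of \cite{source} implies $\nabla^2U>0$. Hence Theorem~\ref{thm:local} contains \cite[Thm.~1]{source} on all states whose line angles come from rotor angles.
\end{myrem}

\subsection{Light Transfers}

We now come to the main result.

\begin{mythm}\label{thm:main}
Let $\G$ be any connected graph, let $\mu$ be regular, and let the remaining machine parameters and the gains be arbitrary. There is $\epsilon>0$ such that the following holds whenever $|p|+\|G\|<\epsilon$ and either $G=0$ or \eqref{eq:D} is satisfied.
\begin{enumerate}
\item There are finitely many exponentially stable points of $\Omega$ whose regions of attraction together have full measure in $\TT\times\R^{6n}$.
\item If \eqref{eq:stiff} holds, a single such point attracts almost all initial conditions.
\item If the graph satisfies
\begin{equation}\label{eq:tough}
n_c(S)\le|S|+1\qquad\forall S\subset\V,
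\end{equation}
then $\Omega$ is finite and every trajectory converges exponentially to a point of $\Omega$.
\end{enumerate}
\end{mythm}
\begin{proof}
Let $f_0$ be the vector field for $p=0$, $G=0$, and let $f$ be the actual one. By Proposition~\ref{prop:bound}, for $\epsilon\le1$ all trajectories end up in a fixed compact set $\mathcal K$. We enlarge $\mathcal K$ to contain a neighborhood of the zeros of $f_0$. On $\mathcal K$ we have $\|f-f_0\|_{C^1}\le C\epsilon$.

The zeros of $f_0$ form the manifolds $\Sigma_l$ of Proposition~\ref{prop:generic}, with $\w=\vartheta=0$ and $z=0$. By Proposition~\ref{prop:strict}, the linearization on $\Sigma_l$ has exactly $\dim\Sigma_l$ eigenvalues on the imaginary axis, so $\Sigma_l$ is normally hyperbolic. Let $u_l$ be the number of eigenvalues with positive real part. If $u_l=0$, then $\Sigma_l$ is a single point with $\nabla^2U>0$.

We use the persistence theorem \cite[Thm.~4.1]{hps} in the following form. Each $\Sigma_l$ has a neighborhood $\OO_l$ such that every $f$ that is $C^1$-close to $f_0$ has a compact invariant manifold in $\OO_l$, which tends to $\Sigma_l$ as $f\to f_0$. All forward orbits contained in $\OO_l$ lie in its local stable manifold, a $C^1$ manifold of codimension $u_l$. We take the $\OO_l$ disjoint and contained in $\mathcal K$.

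We claim that, for small $\epsilon$, every trajectory eventually stays in one $\OO_l$. Let $W$ be the function of Proposition~\ref{prop:strict} for $f_0$ and $\mathcal K$. It is single valued, it takes a constant value $w_l$ on $\Sigma_l$, and along $f$
\begin{equation}\label{eq:pert}
\dot W\le-c|f_0|^2+C\epsilon .
\end{equation}
Fix $d>0$ such that $\OO_l$ contains the closed $2d$-neighborhood of $\Sigma_l$. By \eqref{eq:pert} there is $a>0$ such that, for all small $\epsilon$, a passage from distance $d$ to distance $2d$ lowers $W$ by at least $a$. Decrease $a$ so that distinct values $w_l$ differ by at least $a$. Choose closed neighborhoods $\OO_l'$ of $\Sigma_l$, of radius less than $d$, on which $|W-w_l|<a/3$.

For small $\epsilon$, \eqref{eq:pert} gives $\dot W\le-c$ on $\mathcal K\setminus\bigcup\OO_l'$. A trajectory in $\mathcal K$ therefore visits $\bigcup\OO_l'$ at arbitrarily late times. It crosses each level $w_l-a/2$ at most once, since these levels do not meet $\bigcup\OO_l'$. But each excursion from $\OO_l'$ to the complement of $\OO_l$ crosses the level $w_l-a/2$. So there are finitely many excursions, which proves the claim.

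The initial conditions that end up in an $\OO_l$ with $u_l>0$ lie in the preimages of a null set under the flow maps at integer times. These maps are local diffeomorphisms, so such initial conditions form a null set. If $u_l=0$, the invariant manifold in $\OO_l$ is an exponentially stable steady state, and it attracts every orbit that stays in $\OO_l$. This proves 1). Under \eqref{eq:stiff}, Proposition~\ref{prop:unique} shows that $u_l=0$ for exactly one $l$, which gives 2).

Under \eqref{eq:tough} every $\Sigma_l$ is a point. It continues to a hyperbolic steady state, and every orbit that stays in $\OO_l$ converges to it exponentially. This proves 3).
\end{proof}

Condition \eqref{eq:tough} holds for every graph with a Hamiltonian path, such as rings, rectangular grids and complete graphs. It fails for a star with three leaves. The next result shows that it cannot be weakened.

\begin{myprop}\label{prop:sharp}
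Suppose that $\G$ violates \eqref{eq:tough}. Then there are a nonempty open set of regular $\mu$ and a vector $p_0\in\1^\perp$ with the following property. For each such $\mu$, for $G=0$ and for any gains, the closed loop with $p=sp_0$ has a nonempty compact invariant set disjoint from $\Omega$ for all sufficiently small $s\ne0$.
\end{myprop}
\begin{proof}
Let $S$ be minimal under inclusion with $n_c(S)\ge|S|+2$. It is nonempty. If a nonempty $S'\subset S$ is adjacent to exactly $h$ components of $\G-S$, then
\[
n_c(S)-h+1\le n_c(S\setminus S')\le|S|-|S'|+1,
\]
so $h\ge|S'|+2$. Set one component $\CC_0$ aside. Every nonempty $S'$ is still adjacent to more than $|S'|$ of the others. By Lov\'asz's theorem on positive surplus \cite[Sec.~1.3]{lovasz}, this implies that the bipartite graph between $S$ and these components contains a forest in which each $i\in S$ has exactly two neighbors, $\CC_i^+$ and $\CC_i^-$.

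For any $\mu$, the function $U_\CC$ has the critical point $\delta=0$, $V_\CC=((\alpha+\B)_{\CC\CC})^{-1}e_\CC$, whose voltages are positive. Rotate it by an angle $t_\CC$ and put $w_{i\CC}=\sum_{k\in\CC}b_{ik}|V_k|$. Then \eqref{eq:closure} determines $\delta_i$, and it is solvable exactly when
\begin{equation}\label{eq:link}
\big|\textstyle\sum_\CC w_{i\CC}e^{jt_\CC}\big|^2=e_i^2,\qquad i\in S .
\end{equation}
Consider first the limiting parameters in which the lines from $i\in S$ to components other than $\CC_i^\pm$ have zero weight, and $e_i^2=w_{i\CC_i^+}^2+w_{i\CC_i^-}^2$. Then \eqref{eq:link} reads $\cos(t_{\CC_i^+}-t_{\CC_i^-})=0$. Fix a component $\CC_1\ne\CC_0$. By the forest property, solutions exist, and at each of them the differentials of the left sides of \eqref{eq:link} and of $t_{\CC_0}-t_{\CC_1}$ are linearly independent. By compactness, both facts persist for nearby $\mu$.

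Let $p_0$ be $+1$ at one bus of $\CC_0$, $-1$ at one bus of $\CC_1$, and zero elsewhere. For an open set of regular $\mu$ we have found a critical manifold $\Sigma$ on which the form $p_0^Td\delta$ vanishes nowhere. As in the proof of Theorem~\ref{thm:main}, $\Sigma$ persists as a compact invariant manifold for small $s$.

Suppose that this manifold contains a steady state. Let $x=(\delta,v)$ be its coordinates and let $x_0$ be the nearest point of $\Sigma$. Then
\[
s(p_0,0)=\nabla U(x)=\nabla^2U(x_0)(x-x_0)+O(|x-x_0|^2).
\]
The Hessian is invertible on the normal space, so $|x-x_0|=O(|s|)$. Projection on the tangent space then gives $c|s|\le Cs^2$, which is false for small $s\ne0$.
\end{proof}

\subsection{Larger Transfers and Losses}

The threshold in Theorem~\ref{thm:main} comes from a compactness argument. We now give a quantitative condition, for arbitrary $\mu$, $G$ and $P_d$. Assume \eqref{eq:D}. Let $\bar E(\delta)=-A_E(\delta)^{-1}e_0$ and $\bar P_e(\delta)=P_e(\delta,\bar E(\delta))$, and define the static power mismatch
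\[
F(\delta)=q\,\frac{\1^T(\bar P_e+P_d)}{\1^Tq}-\bar P_e-P_d\ \in\1^\perp .
\]
Its zeros correspond to the points of $\Omega$.

With $Y=Q(Ts+L_c)Q$ and $Z=Ms+K$, the stable transfer matrix from $-P_e-P_d$ to $\w$ is
\[
\Phi(s)=(I+YZ)^{-1}Y=:\Phi_0+s\Phi_1(s),\qquad\Phi_0=\Phi(0).
\]
The matrix $\Phi_0$ is symmetric and positive semidefinite, with kernel $\R q$. Hence $\Gamma=\Pi\Phi_0\Pi$ is positive definite on $\1^\perp$, with extreme eigenvalues $\Gamma_-\le\Gamma_+$.

Let $\nu\in[0,1]$ be the smallest number such that
\begin{equation}\label{eq:nu}
\oint F^Td\delta\le\nu\oint|\Gamma^{1/2}F|\,|\Gamma^{-1/2}d\delta|
\end{equation}
for all piecewise smooth closed curves in $\TT$. Next, use the norm $|\cdot|_*$ for $E$, take maxima over $\delta\in\TT$ and $|E|_*\le2|e_0|_*/\rho$, and put
\begin{align*}
\gamma_0&=\rho^{-1}\max\|\partial_EP_e\|\,\max\|\partial_\delta\bar E\|,\\
\gamma_1&=\max\|\partial_\delta P_e\|+\gamma_0\max\|A_E\|,\\
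\gamma&=\sqrt{\Gamma_+/\Gamma_-}\,\big(\gamma_0\|\Phi_0\|+\gamma_1\|\Phi_1\|_\infty\big).
\end{align*}
The numbers $\gamma_0,\gamma_1$ depend on neither the demand nor the gains.

\begin{mythm}\label{thm:crit}
Assume \eqref{eq:D}, and suppose that either
\begin{equation}\label{eq:crit}
\nu^2+\gamma^2<1,
\end{equation}
or $G=0$ and $\nu(1+\gamma)<\Gamma_-\min_iK_{ii}$. Then $\Omega\ne\emptyset$ and every trajectory converges to $\Omega$. It converges to a single point if $G=0$ or $\Omega$ is finite.

Moreover, suppose that $\nu<1$ when $\Gamma$ is replaced by $\Pi QL_cQ\Pi$ in \eqref{eq:nu}. Then, for any $K$, condition \eqref{eq:crit} holds with the gains $(hT,hL_c,K)$ for all small $h>0$.
\end{mythm}
\begin{proof}
Start the clock when $E$ has entered the above ball. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,t)$. Constants may depend on the trajectory but not on $t$.

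The error $\tilde E=E-\bar E(\delta)$ obeys $\dot{\tilde E}=A_E\tilde E-\partial_\delta\bar E\,\Pi\w$, and $\dot E=A_E\tilde E$. By \eqref{eq:contr}, $\|\tilde E\|\le\rho^{-1}\max\|\partial_\delta\bar E\|\,\|\Pi\w\|+C$. Hence
\[
\|P_e-\bar P_e\|\le\gamma_0\|\Pi\w\|+C,\quad\|\dot P_e\|\le\gamma_1\|\Pi\w\|+C .
\]
Since $\Phi_0q=0$, we have, up to an exponentially decaying term,
\begin{equation}\label{eq:io}
\w=\Phi_0F-\Phi_0(P_e-\bar P_e)-\Phi_1(s)\dot P_e .
\end{equation}
The signals $g=\Gamma^{-1/2}\Pi\w$ and $f=\Gamma^{1/2}F$ therefore satisfy
\begin{equation}\label{eq:upper}
\|g-f\|\le\gamma\|g\|+C .
\end{equation}
Close the curve $\delta|_{[0,t]}$ by a segment of bounded length in $\TT$. Then \eqref{eq:nu} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:work}
\langle f,g\rangle\le\nu\|f\|\|g\|+C .
\end{equation}
It follows that $\|g-f\|^2\ge(1-\nu^2)\|g\|^2-C$. Under \eqref{eq:crit}, comparison with \eqref{eq:upper} bounds $\|g\|$ uniformly in $t$.

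If $G=0$, then $F=p-\nabla\bar U$ with $\bar U(\delta)=\min_vU$. As $H_0$ and $\bar U$ are bounded along the trajectory, $\dot H=-\D$ gives
\[
\langle f,g\rangle\ge\langle\w,K\w\rangle-C\ge\Gamma_-\min_iK_{ii}\,\|g\|^2-C .
\]
By \eqref{eq:upper} and \eqref{eq:work}, the left side is at most $\nu(1+\gamma)\|g\|^2+C\|g\|+C$. So $\|g\|$ is bounded under the second condition too.

In both cases $F$, $\tilde E$ and, by \eqref{eq:io}, $\w$ are square integrable. They tend to zero because their derivatives are bounded. On the limit set of the trajectory, which is invariant, $\w=0$ and $\delta,E$ are constant. So is $\theta=Q(P_e+P_d)$. The limit set thus lies in $\Omega$. It is connected, so it is a point if $\Omega$ is finite. If $G=0$, then $p^T\delta=\langle f,g\rangle+\bar U+\text{const}$ is bounded and Theorem~\ref{thm:local} applies.

Finally, use the gains $(hT,hL_c,K)$. Then $\Phi_0/h\to QL_cQ$ as $h\to0$. The number $\nu$ is continuous in $\Gamma$ and invariant under its scaling. Hence $\nu$ has a limit smaller than $1$, and $\Gamma_+/\Gamma_-$ stays bounded. For imaginary $s\ne0$, the Hermitian part of $\Phi^{-1}=Z+Y^{-1}$ is at least $K$. So $\|\Phi(s)\|\le C$ and $\|\Phi_1(s)\|\le C/|s|$, uniformly in $h$. The identity
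\[
\Phi_1=h(I-\Phi Z)QTQ(I-K\Phi_0)-\Phi M\Phi_0
\]
also gives $\|\Phi_1(s)\|\le Ch(1+|s|)$. Therefore $\gamma=O(\sqrt h)$.
\end{proof}

\begin{myrem}
Any smooth function $\phi$ on $\TT$ with $|\Gamma^{1/2}(F+\nabla\phi)|\le\nu_0|\Gamma^{1/2}F|$ everywhere proves $\nu\le\nu_0$, and this condition is convex in $\phi$. In the other direction, a nonconstant periodic orbit of $\dot\delta=\Gamma F(\delta)$ forces $\nu=1$. For two machines, a closed curve with winding number $k$ covers the circle at least $|k|$ times, so $\nu=|\int F_1|/\int|F_1|$, with integrals over one period. In that case $\Omega\neq\emptyset$ requires $F_1$ to have a zero. Under \eqref{eq:D}, small $h$ gives global convergence as soon as $F_1$ changes sign, whatever the losses.
\end{myrem}

\section{CONCLUSIONS}\label{sec:con}

For almost all electrical parameters and sufficiently light transfers, distributed averaging integral control steers a network of sixth-order machines to the optimal dispatch from almost every initial condition, for any topology and any gains. Small losses are tolerated under \eqref{eq:D}. Trajectories that do not converge stay near states with vanishing internal voltages, and \eqref{eq:tough} describes exactly the graphs on which they are ruled out. Theorem~\ref{thm:crit} gives a sufficient condition beyond this regime.

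Several questions remain. The threshold of Theorem~\ref{thm:main} is not explicit, and we have not estimated its dependence on the network size. Evaluating $\nu$ for large networks is a separate computational problem. It would also be of interest to include voltage regulators, turbine dynamics and constant power loads at buses without a machine.

\end{document}
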